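# How Many Sparsifying Transforms Are Needed? Sharp Rates for the Union of Transforms Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the union of transforms model, each image patch is sparsified by the best of $K$ transforms. The model outperforms a single transform in experiments, but the dependence of the gain on $K$ has not been known. We determine it for piecewise $C^\beta$ images with $C^\beta$ edges, $\beta>2$. With $N$ nonzero coefficients and adaptively sized patches, the smallest worst-case squared sparsification error is, up to logarithmic factors,
$$N^{-\beta}+\max_{2\le d<\beta}N^{-(d+2)/2}K^{-1/(d-1)},$$
where $d$ ranges over the integers. The position and orientation of an edge require only a bounded number of clusters, whereas its curvature and higher derivatives require polynomially many. Fixed unitary transforms attain the rate. Well-conditioned or overcomplete transforms cannot improve it, and the dependence on $K$ persists when the transforms are learned from the collection of images being represented. If one transform must be selected for the whole image, any polynomial improvement on $N^{-2}$ requires $\exp(N^{c})$ candidates.

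## I. Introduction

Many methods for denoising and compressed sensing rely on the sparsity of image patches under a transform. Their accuracy is limited by how well the model approximates the image. This work identifies that limit for the union of transforms model. We first review the relevant approximation theory and the model, and then state our contributions.

### A. Sparse Approximation of Images with Edges

Consider images that are $C^\beta$ away from $C^\beta$ edges. Entropy arguments limit the squared error of an $N$-term approximation to about $N^{-\beta}$ [2]. For $\beta=2$, curvelets and shearlets reach this limit up to logarithms [3], [4]. For smoother edges, these systems and their rescaled variants do not improve on $N^{-2}$ [5]. Faster rates are obtained by adapting to the geometry, as in bandelets [6] and in the surflet extension [7] of wedgelets [8].

### B. Unions of Transforms

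The union of transforms model [9] lies between fixed and fully adaptive representations. It groups the patches into $K$ clusters, each with its own transform.

Ravishankar and Bresler [1] applied this model to blind compressed sensing. They asked why a union improves on one transform even for a simple phantom with curved edges, and observed that their clusters collect edges of similar orientation. They found that reconstruction quality rises with $K$ and then saturates. They also suggested unions of well-conditioned or overcomplete transforms as possible improvements.

These observations lead to a quantitative question. What is the best approximation that any $K$ transforms can provide?

### C. Contributions

We answer this question for every $\beta>2$ and $K\ge3$, up to logarithmic factors. In particular, an error of $N^{-\gamma}$ with $2<\gamma<\beta$ requires, and is achieved by, about
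$$K=N^{(\gamma-2)_++(\gamma-3)_++\cdots}$$
transforms. The upper bound uses unitary transforms. The lower bound covers all transforms of bounded condition number, square or overcomplete. It also covers transforms learned from a polynomially large collection of images and tested on that same collection.

We further show that clustering patches is exponentially more economical than choosing one transform per image.

### D. Relation to Recent Works

The theory in [1], [9] concerns the convergence of learning algorithms. Work on blind compressed sensing such as [10], [11] concerns uniqueness and recovery under an assumed sparse model. Bandelets and surflets reach the rate $N^{-\beta}$ with particular dictionaries, but do not show how many transforms are necessary. To our knowledge, the optimal dependence on $K$ has not been determined before.

Our construction builds on the principle behind ridgelets [12] and on the multiscale bases of Tausch and White [13]. Our lower bounds use the Fourier restriction theorem for the moment curve [14], [15]. The entropy argument for the term $N^{-\beta}$ follows [2].

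After a change of variables, the exponent $D_d$ below also appears in the lower bound of Afshani and Cheng for reporting points in polynomial slabs [16]. Their argument is combinatorial and does not address signed expansions.

### E. Organization

Section II formulates the problems. Section III constructs the transforms. Section IV states the main results, and Section V concludes. The remaining proofs are in the appendices.

## II. Problem Formulations

Logarithms have base 2, and $\|\cdot\|$ is the $L^2$ or $\ell^2$ norm. The positive constants $c,C$ may change from line to line. They depend only on the fixed parameters $\beta,\gamma,A,B,\kappa,d$.

### A. Transforms and Images

Let $S=[0,1]^2$ and fix $\kappa\ge1$. A *transform* is a linear map $W:L^2(S)\to\ell^2$ with
$$\kappa^{-1}\|f\|\le\|Wf\|\le\|f\|.$$
It need not be onto, so overcomplete transforms are included. It is *unitary* if it is an isometry onto $\ell^2$. The sparsification error at sparsity $s$ is
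$$e_s(W,f)=\min_{\|b\|_0\le s}\|Wf-b\|^2 .$$

Fix $\beta>2$ and $A\ge4$. The $C^\beta$ norm of a function is the largest of the suprema of its derivatives of order less than $\beta$ and the Hölder constants, with exponent $\beta-\lceil\beta\rceil+1$, of the highest of these derivatives. The class $\mathcal C^\beta$ consists of the images
$$f=f_0+f_1\mathbf 1_{\{\rho<0\}}\quad\text{on }S,$$
where $f_0,f_1,\rho$ have $C^\beta$ norm at most $A$ on $[-1,2]^2$, and $\rho$ is real with $|\rho|+|\nabla\rho|\ge1/A$.

For $a\in\mathbb R^{d+1}$, let $p_a(x)=\sum_{i=0}^da_ix^i$. Let $\mathcal A_d$ be the convex body of those $a$ for which $0\le p_a\le1$ on $[0,1]$. The *edge patch* $\chi_a$ is the indicator of $\{(x,y)\in S:y<p_a(x)\}$. By equivalence of norms on polynomials,
$$c|a-a'|\le\|\chi_a-\chi_{a'}\|^2\le C|a-a'|,\qquad a,a'\in\mathcal A_d.\tag{1}$$

### B. Union of Transforms Approximation

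For an axis-parallel rectangle $R\subset S$, the patch $P_Rf$ is the restriction $f|_R$, rescaled to $S$ and multiplied by $|R|^{1/2}$. This normalization preserves its norm.

A rectangle is *admissible* if it is a product of dyadic intervals and has aspect ratio at most 8. A *tiling* is a finite partition of $S$ into admissible rectangles. For a union $\mathcal W=\{W_1,\dots,W_K\}$, define
$$\text{(P1)}\qquad E_N(f;\mathcal W)=\inf\sum_{R}\|W_{k_R}P_Rf-b_R\|^2\quad\text{s.t.}\quad\sum_R\|b_R\|_0\le N.$$
The infimum is over tilings, cluster labels $k_R$, and codes $b_R$. This is the sparse coding and clustering problem of [1] with an aggregate sparsity constraint, posed for nonoverlapping patches of adaptive size. Note that $E_N^{1/2}$ is 1-Lipschitz in $f$.

When the transforms are learned from the images $f^1,\dots,f^M$ themselves, the problem becomes
$$\text{(P2)}\qquad L_{N,K}(f^1,\dots,f^M)=\inf_{\mathcal W,\{N_m\}}\frac1M\sum_{m=1}^ME_{N_m}(f^m;\mathcal W)\quad\text{s.t.}\quad\sum_mN_m\le MN.$$
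A collection is needed here because an unrestricted transform can represent any single image with one coefficient.

## III. Transforms and Properties

Once the higher-order shape of an edge is known, one unitary transform handles all of its positions and slopes across the patch.

**Proposition 1.** *Fix $d\ge2$ and $B\ge1$. For every $\Lambda\ge2$ and every real polynomial $r(x)=\sum_{i=2}^dr_ix^i$, there is a unitary transform $W_r$ such that*
$$e_s(W_r,\,Q_0+Q_1\chi_a)\le C/\Lambda,\qquad s=C(\log\Lambda)^7.$$
*This holds for all $a\in\mathcal A_d$ with $|a_i-r_i|\le1/\Lambda$ for $2\le i\le d$, and all polynomials $Q_0,Q_1$ of degree at most $d$ that are bounded by $B$ on $S$.*

*Proof.* Put $\lambda=\lceil\log\Lambda\rceil$. The construction has four steps.

*1) Isometry Step.* We use the Gevrey class of order 2. It contains the real analytic functions and is closed under products and composition. Its compactly supported members have Fourier transforms of size $O(e^{-c|\omega|^{1/2}})$ [17].

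Choose real Gevrey functions $\psi,\theta$ as follows:

- $\psi$ is supported in $[\frac12,2]$, and $\sum_{j\in\mathbb Z}\psi(2^{j}t)^2=1$ for $t>0$.
- $\theta=1$ on $(-\infty,\frac13]$, and $\theta(x)^2+\theta(1-x)^2=1$.

For $f\in L^2((0,1)\times\mathbb R)$, let
$$F(x,\tau)=e^{2\pi i\tau r(x)}\int f(x,y)e^{-2\pi i\tau y}\,dy .$$
For $j\in\mathbb Z$, $l\ge0$, $\sigma=\pm1$, and $X(x)$ equal to $x$ or $1-x$, define a *piece*
$$g(u,v)=2^{(j-l)/2}u^{-1/2}\psi(u)\psi(v/u)\,\theta(x)F(X(x),\tau),\qquad x=2^{-l}v/u,\quad\tau=\sigma2^ju.$$
Each piece is supported in $[0,4]^2$. Since $d\tau\,dx=2^{j-l}u^{-1}du\,dv$, their squared norms sum to $\|f\|^2$. Let $Vf$ list the normalized Fourier coefficients of all pieces on $[0,4]^2$. Then $V$ is an isometry. We apply it to functions on $S$ by extending them by zero.

*2) Sparsification Step.* Put $p=a_0+a_1x+r$. The function $Q_1(\mathbf 1_{\{y<p(x)\}}-\mathbf 1_{\{y<0\}})$ is within squared distance $C/\Lambda$ of $Q_1\chi_a$. For this function, integration by parts gives
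$$F=\sum_{m=0}^d\frac{\partial_y^mQ_1(x,0)\,e^{2\pi i\tau r(x)}-\partial_y^mQ_1(x,p(x))\,e^{-2\pi i\tau(a_0+a_1x)}}{(2\pi i\tau)^{m+1}}.\tag{2}$$
Also $|F|\le C\min(1,|\tau|^{-1})$. Discarding the pieces with $|j|>\lambda$ or $l>\lambda$ therefore costs at most $C/\Lambda$ in squared norm. There remain $O(\lambda^2)$ pieces.

On these pieces, the first terms in (2) range over a space of bounded dimension that depends only on $r$ and $\Lambda$.

The phase of the second terms is linear in $(\tau,\tau x)$, and hence in $(u,v)$. Their contribution to a piece is a plane wave of frequency $O(\Lambda)$ times a linear combination of the functions
$$u^{-m-3/2}(v/u)^t\,\psi(u)\psi(v/u)\,\theta(2^{-l}v/u),\qquad 0\le m\le d,\quad 0\le t\le d^2.$$
The coefficients are at most $\Lambda^C$. These functions form a fixed finite list, because the factor $\theta$ equals 1 when $l\ge3$.

By Gevrey decay, keeping the Fourier coefficients within distance $C\lambda^2$ of the plane wave's frequency leaves squared error at most $\Lambda^{-2}$ per piece. We keep $O(\lambda^6)$ coefficients in total. They lie in a fixed set of $O(\Lambda^2\lambda^2)$ coordinates.

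The vectors $VQ_0$ also range over a space of bounded dimension. Thus every patch $f$ in the proposition satisfies
$$\|Vf-z-e\|^2\le C/\Lambda,\tag{3}$$
where $z$ is $O(\lambda^6)$-sparse on the fixed coordinates and $e$ lies in a fixed space $E$ of bounded dimension.

*3) Basis Update Step.* Let $H_1$ be the span of $E$ and the fixed coordinates. By adding a bounded number of orthonormal vectors to these coordinates, identify $H_1$ with $\mathbb C^{n_1}$, where $n_1\le C\Lambda^2\lambda^2$.

Arrange the coordinates as the leaves of a balanced binary tree. For a node $\Omega$, viewed as a set of coordinates, let $E_\Omega$ consist of the restrictions to $\Omega$ of vectors in $E$. At a leaf, put $G_\Omega=\mathbb C^\Omega\ominus E_\Omega$. At a node with children $\Omega',\Omega''$, put
$$G_\Omega=(E_{\Omega'}\oplus E_{\Omega''})\ominus E_\Omega .$$
Induction up the tree gives the orthogonal decomposition $H_1=E\oplus\bigoplus_\Omega G_\Omega$. Each summand has bounded dimension.

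Choose an orthonormal basis in each summand. A coordinate vector is orthogonal to $G_\Omega$ unless $\Omega$ contains it, so it has $O(\lambda)$ nonzero coefficients in the new basis. Hence $z+e$ has $O(\lambda^7)$ nonzero coefficients.

*4) Unitary Completion Step.* Let $H_0\subset L^2(S)$ be the space of functions constant on a $2^\lambda\times2^\lambda$ pixel grid. Each patch $f$ is within squared distance $C/\Lambda$ of $H_0$. Refine the grid to obtain a pixel space $H\supset H_0$ of dimension $n$, where
$$n_1+\dim H_0\le n\le C\Lambda^2\lambda^2.$$

Embed $H_1+VH_0$ isometrically in $\mathbb C^n$, sending the basis of Step 3 to coordinate vectors. Extend $V|_{H_0}$ to a unitary map $H\to\mathbb C^n$. Map $H^\perp$ unitarily onto the remaining coordinates of $\ell^2$. The resulting transform satisfies
$$\|W_rf-z-e\|\le2\operatorname{dist}(f,H_0)+\|Vf-z-e\|.$$
Together with (3), this proves the proposition. ∎

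The useful part of $W_r$ is thus a square unitary matrix acting on pixels. Its resolution is within a logarithmic factor of the accuracy $1/\Lambda$.

## IV. Approximation Properties

### A. Notations

For integers $d\ge2$, let $D_d=2+3+\dots+d=(d-1)(d+2)/2$. Define
$$\Phi_\beta(N,K)=N^{-\beta}+\max_{2\le d<\beta}N^{-(d+2)/2}K^{-1/(d-1)},\qquad\mu(\gamma)=\sum_{i\ge2}(\gamma-i)_+ .$$

### B. Main Results

**Theorem 1.** *Let $N\ge2$ and $K\ge3$.*

*(i) There is a union $\mathcal W$ of $K$ unitary transforms such that*
$$\sup_{f\in\mathcal C^\beta}E_N(f;\mathcal W)\le C\,\Phi_\beta(N,K)(\log N)^{8\beta}.$$

*(ii) For each integer $d\ge2$, there are $M\le(NK)^C$ binary images in $\mathcal C^\beta$ such that*
$$L_{N,K}(f^1,\dots,f^M)\ge c\,N^{-(d+2)/2}K^{-1/(d-1)}(\log N)^{-3}.$$

*(iii) Every union $\mathcal W$ of $K$ transforms satisfies*
$$\sup_{f\in\mathcal C^\beta}E_N(f;\mathcal W)\ge c\,\Phi_\beta(N,K)(\log NK)^{-\max(3,\beta)}.$$

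**Corollary 1.** *Let $2<\gamma<\beta$. For large $N$, the least number of transforms that achieves error $N^{-\gamma}$ on $\mathcal C^\beta$ lies between $N^{\mu(\gamma)}(\log N)^{-C}$ and $N^{\mu(\gamma)}(\log N)^{C}$.*

Indeed, the $d$th term of $\Phi_\beta$ is at most $N^{-\gamma}$ exactly when $K\ge\prod_{i=2}^dN^{\gamma-i}$. The largest of these products is $N^{\mu(\gamma)}$, so the corollary follows from parts (i) and (ii).

For sufficiently smooth images, the errors $N^{-3}$, $N^{-4}$, and $N^{-5}$ therefore need about $N$, $N^3$, and $N^6$ transforms. Each doubling of $K$ lowers the second term of $\Phi_\beta$ by 3 dB while $K\le N$, by 1.5 dB while $N\le K\le N^3$, and so on. The gain saturates at $K=N^{\mu(\beta)}$.

The rate has a geometric interpretation. An edge is covered by about $N$ patches of side $h=1/N$. Its Taylor term of order $i$ displaces it by about $h^i$, and so takes about $h^i/\delta$ distinguishable values at accuracy $\delta$. The terms $i=0,1$ are handled within one transform. The higher terms must be encoded by the cluster label, because of the following limit on any single transform.

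**Theorem 2.** *For every $d\ge2$, every transform $W$, and all $s\ge1$ and $\delta>0$,*
$$\operatorname{vol}\{a\in\mathcal A_d:e_s(W,\chi_a)\le\delta\}\le Cs^{D_d}\delta^{d-1}=C\prod_{i=2}^d(\delta s^i).$$

Our last result concerns selecting one transform for the entire image, as in the model of [10] with a finite set of bases.

**Theorem 3.** *If $K\ge1$ and $\log2K\le cN$, then any transforms $W_1,\dots,W_K$ satisfy*
$$\sup_{f\in\mathcal C^\beta}\ \min_ke_N(W_k,f)\ge cN^{-2}(\log2K)^{2-\beta}.$$

Without patchwise selection, error $N^{-\gamma}$ thus requires $\log 2K\ge cN^{(\gamma-2)/(\beta-2)}$. With it, Corollary 1 shows that polynomially many transforms suffice.

## V. Conclusions

We determined how the approximation power of a union of transforms depends on the number of clusters, up to logarithmic factors. Asymptotically, the gain from more clusters comes from curvature and higher derivatives of the edges. Unitary transforms attain the optimal exponents.

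These results concern the model, with nonoverlapping patches and growing resolution. They do not analyze the reconstruction algorithm of [1], and they do not exclude gains from grouping orientations in small patches. We have not optimized the logarithmic factors or shown that Theorem 3 is sharp. The corresponding problem for volumetric images merits further study.

## Appendix A: Proof of Theorem 2

Put $q=d(d+1)=2(D_d+1)$. We use the following case of the restriction theorem of Christ and Drury [14], [15]. For $d\ge2$,
$$\Big\|\int_0^1g(x)e^{2\pi i(t_1x+\dots+t_dx^d)}dx\Big\|_{L^q(\mathbb R^d,dt)}\le C\|g\|_{L^2(0,1)}.\tag{4}$$

Extend functions on $S$ by zero. Given $\Delta>0$, let $\Pi$ be the orthogonal projection of $L^2(\mathbb R^2)$ onto the frequencies
$$\Xi=\{(\xi,\tau):|\xi|\le L/\Delta,\ \ 1/(L\Delta)\le|\tau|\le L/\Delta\}.$$
Here $L=L(d)$ is a large constant, and $\tau$ is dual to $y$.

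**Lemma 1.** *The following hold uniformly in $\Delta$.*

*(a) If $a,a'\in\mathcal A_d$ and $\Delta\le|a-a'|\le2\Delta$, then $\|\Pi(\chi_a-\chi_{a'})\|^2\ge c\Delta$.*

*(b) If $\mathcal N\subset\mathcal A_d$ is $\Delta$-separated and $\varphi\in L^2(S)$, then*
$$\sum_{a\in\mathcal N}\ \sup_{a'\in\mathcal A_d,\ |a'-a|\le2\Delta}|\langle\Pi(\chi_a-\chi_{a'}),\varphi\rangle|^q\le C\Delta^{q/2}\|\Pi\varphi\|^q.$$

*(c) If $\varphi_i\in L^2(S)$ and $\sum_i|\langle v,\varphi_i\rangle|^2\le\kappa^2\|v\|^2$ for all $v$, then $\sum_i\|\Pi\varphi_i\|^2\le C\Delta^{-2}$.*

*Proof.* (a) Let $g=\chi_a-\chi_{a'}$. Edge patches have uniformly bounded perimeter, so translating $g$ by $t$ along either axis changes it by at most $C|t|$ in squared norm. Average over $0<t<\Delta/L$ and apply Plancherel's theorem. The average of $|e^{2\pi it\xi}-1|^2$ is at least 1 when $|\xi|\ge L/\Delta$. Hence the energy of $g$ where $|\xi|$ or $|\tau|$ exceeds $L/\Delta$ is at most $C\Delta/L$.

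The Fourier transform of $g$ in $y$ is bounded by $C\Delta$. The energy where $|\tau|\le1/(L\Delta)$ is therefore also at most $C\Delta/L$. The claim follows from (1) when $L$ is large.

(b) Put $\phi=\Pi\varphi$, and define on all of $\mathbb R^{d+1}$
$$F(a)=\int_0^1\!\int_0^{p_a(x)}\phi(x,y)\,dy\,dx.$$
On $\mathcal A_d$, this is the conjugate of $\langle\Pi\chi_a,\varphi\rangle$. If $\tilde\phi$ denotes the Fourier transform in $y$, then
$$\partial_{a_m}F(a)=\int e^{2\pi i\tau a_0}\Big[\int_0^1x^m\tilde\phi(x,\tau)e^{2\pi i\tau(a_1x+\dots+a_dx^d)}dx\Big]d\tau .$$
By (4), the $L^q$ norm of the bracket in $(a_1,\dots,a_d)$ is at most $C|\tau|^{-d/q}\|\tilde\phi(\cdot,\tau)\|$.

Apply the Hausdorff–Young inequality in $a_0$, followed by the Minkowski and Hölder inequalities in $\tau$. With $q'=q/(q-1)$, this gives
$$\|\nabla F\|_q\le C\Delta^{d/q}\Big(\int_{|\tau|\le L/\Delta}\|\tilde\phi(\cdot,\tau)\|^{q'}d\tau\Big)^{1/q'}\le C\Delta^{(d+1)/q-1/2}\|\phi\|.$$
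Since $q>d+1$, Morrey's inequality gives
$$\sup_{|a'-a|\le2\Delta}|F(a)-F(a')|^q\le C\Delta^{q-d-1}\int_{|t-a|\le2\Delta}|\nabla F(t)|^q\,dt.$$
These balls have bounded overlap for $a\in\mathcal N$. Summing proves (b).

(c) Taking $v$ to be a plane wave restricted to $S$ gives $\sum_i|\hat\varphi_i|^2\le\kappa^2$ pointwise. Integrate this over $\Xi$. ∎

For a transform $W$, put $\widetilde W=W(W^*W)^{-1}$. Then $W^*\widetilde W=I$ and $\|\widetilde W\|\le\kappa$. Write $(\widetilde Wv)_i=\langle v,\varphi_i\rangle$, so that Lemma 1(c) applies to the $\varphi_i$.

Let $\|z\|_{[m]}$ be the largest $\ell^2$ norm of at most $m$ entries of $z$. Hölder's inequality gives
$$\|z\|_{[m]}^q\le m^{D_d}\|z\|_q^q.\tag{5}$$

**Lemma 2.** *If $e_s(W,f)\le\delta$ and $e_s(W,f')\le\delta$, then every $v\in L^2(S)$ satisfies*
$$|\langle f-f',v\rangle|\le\|f-f'\|\,\|\widetilde Wv\|_{[2s]}+2\kappa\sqrt\delta\,\|v\|.$$

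*Proof.* We have $\langle f-f',v\rangle=\langle W(f-f'),\widetilde Wv\rangle$. Split this sum according to the union of the supports of the two optimal codes. Outside that union, $W(f-f')$ has norm at most $2\sqrt\delta$. ∎

*Proof of Theorem 2.* We may assume $\delta\le1$. Take a maximal $C_0\delta$-separated subset $\mathcal N$ of the set in the theorem, where $C_0$ is a large constant. The volume to be bounded is at most $C|\mathcal N|\delta^{d+1}$. It suffices to prove $|\mathcal N|\le Cs^{D_d}\delta^{-2}$, and we may assume $|\mathcal N|\ge2$.

For each $a\in\mathcal N$, choose a nearest other point $a^*\in\mathcal N$. For $\Delta=2^jC_0\delta$ with $j\ge0$, let
$$\mathcal N_\Delta=\{a\in\mathcal N:\Delta\le|a-a^*|<2\Delta\}.$$
These sets partition $\mathcal N$, and each $\mathcal N_\Delta$ is $\Delta$-separated.

For $a\in\mathcal N_\Delta$, put $v_a=\mathbf 1_S\Pi(\chi_a-\chi_{a^*})$. By (1) and Lemmas 1(a) and 2,
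$$c\Delta\le C\sqrt\Delta\,\|\widetilde Wv_a\|_{[2s]}+C\sqrt{\delta\Delta}.$$
The last term can be absorbed when $C_0$ is large. Then (5) gives $\|\widetilde Wv_a\|_q^q\ge cs^{-D_d}\Delta^{q/2}$.

Sum over $a$, and apply Lemma 1(b), Lemma 1(c), and $\|\varphi_i\|\le\kappa$:
$$c|\mathcal N_\Delta|s^{-D_d}\Delta^{q/2}\le\sum_i\sum_{a\in\mathcal N_\Delta}|\langle v_a,\varphi_i\rangle|^q\le C\Delta^{q/2}\sum_i\|\Pi\varphi_i\|^q\le C\Delta^{q/2-2}.$$
Thus $|\mathcal N_\Delta|\le Cs^{D_d}\Delta^{-2}$. Summing over $j$ completes the proof. ∎

## Appendix B: Proof of Theorem 1

### A. Part (i)

Let $d=\lceil\beta\rceil-1$, and let $h$ be a sufficiently small dyadic length.

*1) Polynomial approximation.* Suppose a dyadic square $I\times J$ of side $h$ meets $Z=\{\rho=0\}$. At a point of intersection, $|\nabla\rho|\ge1/A$. After exchanging the coordinates if necessary, $|\partial_y\rho|\ge|\partial_x\rho|$ there.

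By the implicit function theorem, $Z$ near the square is the graph over $I$ of a function with $C^\beta$ norm at most $C$ and slope at most $3/2$. Its Taylor polynomial $p$ of degree $d$ is within $Ch^\beta$ of it and satisfies $|p'|\le2$ on $I$. Replacing $f_0,f_1$ by their Taylor polynomials approximates $f$ on the square by
$$Q_0+Q_1\mathbf 1_{\{y<p(x)\}},$$
with squared error at most $Ch^{\beta+1}$.

The graph description also shows that $O(1/t)$ dyadic squares of side $t$ meet $Z$. Start from a uniform dyadic grid of side comparable to $\sqrt h$. Repeatedly split the squares that meet $Z$ until they have side $h$. This produces $O(1/h)$ squares.

On squares that miss $Z$, a Taylor polynomial has pointwise error at most $Ch^{\beta/2}$. The total squared error of all these approximations is at most $Ch^\beta$.

*2) Refining the edge squares.* The graph of $p$ may leave $I\times J$ through the top or bottom. Cut the square into eight vertical strips. Call a rectangle $I'\times J'$ *crossed* if $p$ is nonconstant and takes an endpoint value of $J'$ in the interior of $I'$. Repeatedly split each crossed rectangle into four similar rectangles.

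For a crossed rectangle, $p(I')$ has length at most $|J'|/4$ and contains an endpoint of $J'$. It therefore misses the midpoint of $J'$. By induction, every crossing occurs at an endpoint value of the original $J$. There are at most $2d$ such points, so each level has at most $2d$ crossed rectangles.

Stop after $\lceil\beta\log(1/h)\rceil$ levels, and give zero codes to the remaining crossed rectangles. This adds at most $Ch^\beta$ to the total error. The tiling has $O(h^{-1}\log(1/h))$ rectangles.

Apart from normalization and transposition, every other patch is now a polynomial or has the form $Q_0+Q_1\chi_b$. In the latter case,
$$b\in\mathcal A_d,\qquad|b_i|\le C_1h^{i-1}\quad(2\le i\le d).$$

*3) Choosing the union.* Use one transform, the tensor Legendre basis, for the polynomial patches. It represents each of them exactly with a bounded number of coefficients. Put $K_0=\lfloor(K-1)/2\rfloor\ge K/4$ and
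$$\delta=h^\beta+2C_1\max_{2\le m\le d}h^{(m+2)/2}K_0^{-1/(m-1)},\qquad\Lambda=h/\delta.$$
For small $h$, we have $2\le\Lambda\le h^{1-\beta}$.

Cover the range of each $b_i$, $i\ge2$, by $\lceil C_1h^i/\delta\rceil$ intervals of length $2/\Lambda$. Since $\lceil t\rceil\le\max(1,2t)$, the number of combinations of their centers is at most
$$\max\Big\{1,\ \max_{2\le m\le d}(2C_1/\delta)^{m-1}h^{D_m}\Big\}\le K_0.$$
For each combination $r$, include $W_r$ and its version with the coordinates exchanged. The union has at most $K$ transforms and does not depend on $f$.

The edge squares have total area $O(h)$. By Proposition 1, they contribute error at most $Ch/\Lambda=C\delta$. The total number of nonzero coefficients is at most $Ch^{-1}(\log(1/h))^8$.

Choose $1/h$ comparable to a small multiple of $N/(\log N)^8$. Every exponent of $N$ in $\Phi_\beta$ has magnitude at most $\beta$, so $\delta\le C\Phi_\beta(N,K)(\log N)^{8\beta}$. This proves (i) for large $N$. For bounded $N$, zero codes suffice. ∎

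### B. Part (ii)

Fix any union $\mathcal W$. Choose independently $a_0$ uniform on $[\frac14,\frac34]$ and $a_1,\dots,a_d$ uniform on $[0,\eta]$. For small $\eta$, we have $a\in\mathcal A_d$ and $\chi_a\in\mathcal C^\beta$. We claim that, for $0<\delta\le1/4$,
$$\Pr\Big\{E_N(\chi_a;\mathcal W)<\frac{\delta}{8\kappa^2}\Big\}\le C\log N\,\big(\eta+N\delta+K\eta^{-d}N^{D_d}\delta^{d-1}\big).\tag{6}$$

*1) Finding well-approximated patches.* Suppose the event in (6) occurs, and take a representation with error below $\delta/(8\kappa^2)$. For a rectangle $R$, denote its width, sparsity, and error by $w_R$, $s_R$, and $e_R$.

Call $R$ *active* if $s_R\ge1$. Call it *cheap* if
$$1\le s_R\le8Nw_R\qquad\text{and}\qquad e_R\le\delta w_R.$$
The active rectangles that are not cheap have total width at most $1/4$.

Let $\ell_x=\{x\}\times(p_a(x)-\delta,p_a(x))$, a segment on which $\chi_a=1$. An inactive rectangle has $e_R\ge\kappa^{-2}\int_R\chi_a$. Hence the set of $x$ for which $\ell_x$ meets no active rectangle has measure at most $1/8$. It follows that $\ell_x$ meets a cheap rectangle for a set of $x$ of measure at least $1/2$.

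Let $\mathcal B_x$ be the event that $\ell_x$ meets some admissible rectangle $R$, of width $w\ge1/(8N)$, with
$$\min_ke_{8Nw}(W_k,P_R\chi_a)\le\delta w.$$
By Fubini's theorem, the probability in (6) is at most $2\int_0^1\Pr(\mathcal B_x)\,dx$.

*2) Bounding each patch size.* Fix $x$ that is not a dyadic rational. There are $O(\log N)$ possible pairs of width $w$ and height $h$. Fix one, and let $I=[x_0,x_0+w]$ be the dyadic interval containing $x$.

Put $t_i=p_a^{(i)}(x_0)/i!$. Let $b_0$ be the fractional part of $t_0/h$, and let $b_i=t_iw^i/h$ for $i\ge1$.

The map $a\mapsto t$ is triangular with unit diagonal. Thus $(t_1,\dots,t_d)$ has density at most $\eta^{-d}$. Conditionally on it, $t_0$ is uniform on an interval of length $1/2$, so $b_0$ has density at most 2. Since $h\le8w$, the vector $b$ has density at most
$$C\eta^{-d}w^{-d(d-1)/2}.$$

On $I$, we have $|p_a-t_0|\le C\eta w$. Discard the event that $b_0$ is within $C(\eta+N\delta)$ of 0 or 1, which has probability $O(\eta+N\delta)$. Otherwise, $\ell_x$ and the graph over $I$ lie in a unique dyadic rectangle $R$ of this size. Moreover, $b\in\mathcal A_d$ and $P_R\chi_a=(wh)^{1/2}\chi_b$.

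The condition in $\mathcal B_x$ then reads $\min_ke_{8Nw}(W_k,\chi_b)\le\delta/h$. By Theorem 2, it has probability at most
$$CK\eta^{-d}w^{-d(d-1)/2}(Nw)^{D_d}(\delta/w)^{d-1}=CK\eta^{-d}N^{D_d}\delta^{d-1}.$$
The powers of $w$ cancel because $D_d=d(d-1)/2+d-1$. Summing over the sizes proves (6).

*3) Passing to a fixed collection.* Apply (6) with $2N$ in place of $N$, and set
$$\eta=\frac{c_1}{\log N},\qquad\delta=\frac{c_2N^{-(d+2)/2}K^{-1/(d-1)}}{(\log N)^3}.$$
Choose $c_1$ small and then $c_2$ small. Since $d+1\le3(d-1)$, the probability is at most $1/4$.

Divide the parameter box into $M\le(NK)^C$ congruent boxes of diameter at most $c\delta$. Let $f^1,\dots,f^M$ be the edge patches at their centers. This collection does not depend on $\mathcal W$.

By (1) and the Lipschitz property of $E_{2N}^{1/2}$, a center with $E_{2N}<\delta/(32\kappa^2)$ forces $E_{2N}<\delta/(8\kappa^2)$ throughout its box. So at most a quarter of the centers have such a small error.

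In (P2), at least half of the images receive at most $2N$ coefficients. At least a quarter therefore have error at least $\delta/(32\kappa^2)$, whatever transforms are learned. This proves (ii). ∎

### C. Part (iii)

Part (ii) supplies the second term of $\Phi_\beta$. It remains to prove the lower bound $c(N\log NK)^{-\beta}$.

Fix a smooth function $0\le\zeta\le1$, supported in $(-1,2)$ and equal to 1 on $[0,1]$. For $0\le t<T$, put $X_t(x)=3Tx-3t-1$. For a small constant $\varepsilon$, consider the indicators of the regions
$$y<\tfrac12+\varepsilon T^{-\beta}\sum_t\omega_t\,\zeta(X_t(x)),\qquad\omega\in\{0,1\}^T.$$
They belong to $\mathcal C^\beta$ and span a space of dimension at most $T+1$. By the Gilbert–Varshamov bound, at least $2^{cT}$ of them have pairwise squared distances at least $c_3T^{-\beta}$.

Suppose all of them have $E_N<\delta:=c_3T^{-\beta}/(32\kappa^2)$. We may take the nonzero code entries to equal the corresponding transform coefficients. Put $\nu=\sqrt{\delta/N}$. Discard entries of modulus below $\nu$, and round the others to $\nu(\mathbb Z+i\mathbb Z)$. The reconstruction $\sum_RP_R^*\widetilde W_{k_R}^*b_R$ is then within $2\kappa\sqrt\delta$ of the image. Thus the separated images have distinct reconstructions.

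A surviving entry belongs to a rectangle of area at least $\nu^2$, and there are at most $\nu^{-C}$ such rectangles. For each $R$ and $k$, the map $W_kP_R$ has squared Hilbert–Schmidt norm at most $T+1$ on the span of the images. So at most $(T+1)/\nu^2$ of its coordinates can ever survive.

There are consequently at most $(KT/\nu)^{CN}$ reconstructions, and hence $T\le CN\log(NKT)$. This fails for $T=\lceil C'N\log NK\rceil$ with $C'$ large, which proves the bound. ∎

## Appendix C: Proof of Theorem 3

We use Talagrand's inequality in the following form [18], [19]. Let $v_t$ be independent random vectors in Hilbert spaces, with $\|v_t\|\le b$. If $Y$ is convex and 1-Lipschitz on the orthogonal sum of these spaces, then
$$\Pr\{Y\ge\operatorname{median}Y+u\}\le2e^{-u^2/(16b^2)}.\tag{7}$$

Take $d=2$, so that $q=6$. Let $\delta$ be the supremum in the theorem. Put $T=\lceil C_2\log2K\rceil$, with $C_2$ chosen below. The hypothesis allows us to assume $T\le N$.

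*1) A random pair of images.* Fix a cube $U\subset\mathcal A_2$. With $\zeta$ and $X_t$ as above, associate to $a^0,\dots,a^{T-1}\in U$ the indicator of
$$y<\tfrac12+\varepsilon T^{-\beta}\sum_t(\zeta p_{a^t})(X_t(x)).$$
For a small constant $\varepsilon$, this image lies in $\mathcal C^\beta$. Its patch on
$$R_t=\{0\le X_t\le1\}\times[\tfrac12,\tfrac12+\varepsilon T^{-\beta}]$$
is $\sqrt\alpha\,\chi_{a^t}$, where $\alpha=\varepsilon T^{-1-\beta}/3$.

Divide $U$ into congruent cubes of diameter $2\Delta$, where $\Delta$ is within a factor 2 of $c_4T^2/N^2$ and $c_4$ is small. Independently for each $t$, choose one cube uniformly, and then two independent uniform points $a^t,\tilde a^t$ in it. Let $f,\tilde f$ be the resulting images.

Given the cubes, $f$ and $\tilde f$ are independent and identically distributed. By the Cauchy–Schwarz inequality, they have the same best transform with probability at least $1/K$. Here ties are broken by the lowest index.

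*2) A test function.* Define
$$g=\alpha^{-1/2}(f-\tilde f),\qquad v_t=\mathbf 1_S\Pi(\chi_{a^t}-\chi_{\tilde a^t}),\qquad v=\sum_tP_{R_t}^*v_t.$$
The summands of $v$ are independent, symmetric, and disjointly supported. We have $\|v_t\|\le C\sqrt\Delta$ and $\|g\|,\|v\|\le C_3\sqrt{T\Delta}$.

Each event $|a^t-\tilde a^t|\ge\Delta$ has a fixed positive probability. By Lemma 1(a) and Hoeffding's inequality,
$$\langle g,v\rangle=\sum_t\|\Pi(\chi_{a^t}-\chi_{\tilde a^t})\|^2\ge c_5T\Delta,\tag{8}$$
except with probability $e^{-cT}$.

*3) The test function is not sparse.* The cube centers are $\Delta$-separated, and there are at least $c\Delta^{-3}$ of them. Applying Lemma 1(b) to these centers gives
$$\mathbb E|\langle v_t,\varphi\rangle|^6\le C\Delta^6\|\Pi\varphi\|^6.$$
Fix $k$, and let $\varphi_i$ be the rows of $\widetilde W_k$. The Khintchine and Minkowski inequalities give
$$\mathbb E\|\widetilde W_kv\|_6^6\le C\Delta^6\sum_i\Big(\sum_t\|\Pi P_{R_t}\varphi_i\|^2\Big)^3\le CT\Delta^4.$$
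For the last step, the inner sum is at most $\kappa^2$, and Lemma 1(c) applies to $(P_{R_t}\varphi_i)_i$ for each $t$.

Put $Y_k=\|\widetilde W_kv\|_{[2N]}$. By (5),
$$\mathbb EY_k^6\le CN^2T\Delta^4\le Cc_4(T\Delta)^3.$$
Choose $c_4$ so that the median of $Y_k$ is at most $c_5\sqrt{T\Delta}/(4C_3)$. Since $Y_k$ is convex and $\kappa$-Lipschitz in $(v_t)$, inequality (7) shows that
$$Y_k\le c_5\sqrt{T\Delta}/(2C_3),\tag{9}$$
except with probability $2e^{-cT}$.

*4) Conclusion.* Choose $C_2$ so that $(2K+1)e^{-cT}<1/K$. Then some pair $f,\tilde f$ shares a best transform and satisfies both (8) and (9) for every $k$. Apply Lemma 2 to $\alpha^{-1/2}f$ and $\alpha^{-1/2}\tilde f$:
$$c_5T\Delta\le\tfrac12c_5T\Delta+C\sqrt{\delta/\alpha}\,\sqrt{T\Delta}.$$
Hence $\delta\ge c\alpha T\Delta\ge cT^{2-\beta}N^{-2}$, as claimed. ∎
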